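# Minimax Top-k Regret from Ranking Feedback with Nonlinear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandits with ranking feedback, a learner offers $k$ of $n$ arms and sees the first $m$ positions of a Plackett–Luce (PL) ranking of them. Migali et al. (2026) proved that the minimax top-$k$ regret grows as $\sqrt T$ when the reward of an arm equals its PL parameter $\theta$. We ask what happens when the reward is another increasing function of $\theta$. For the rewards $\theta^\alpha$, with fixed $\alpha\in(0,1]$, we determine the minimax regret up to logarithmic factors for all $n,k,m$ and all $T\ge n/m$. The $\sqrt T$ rate survives exactly when $\alpha\ge1/2$. Below this threshold, the exponent of $T$ depends on the depth of the feedback: it is $\frac{2-2\alpha}{3-2\alpha}$ if $m\ge 2k-n$, and $1-\alpha$ otherwise. In particular, users who rank more accurately can be polynomially harder to learn from. For latent utilities $\ln\theta$ of range $B$, the corresponding rates are $\min\{T^{2/3},e^{B/2}\sqrt T\}$ and $\min\{T,e^{B/2}\sqrt T\}$. Finally, when $m\ge2k-n$, no policy is optimal both for $\alpha=1$ and for some $\alpha<1/2$, and we find the trade-off between the two.

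## 1 Introduction

Learning from human rankings involves two scales. One governs how likely an option is to be ranked first, and the other measures what the option is worth. They order the options in the same way, but they need not coincide. In reinforcement learning from human feedback, for example, the reward is the logarithm of the PL parameter.

The work on *Combinatorial Multi-Armed Bandits with Ranking feedback* (CMABs-R) identifies the two scales. Saha and Gopalan (2019) introduced the top-$k$ regret, in which an assortment earns the average of its PL parameters. Their bound contains a burn-in term, proportional to the largest one-round regret divided by a squared relative gap. Migali et al. (2026) observed that this term prevents a sublinear worst-case bound. They removed it by comparing the doubtful arms with good arms that are played anyway, and obtained the minimax rate $\tilde\Theta(\sqrt{nT/m})$ for $n\ge 2k$ and large $T$.

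Their result rests on a balance between the two scales. Next to strong arms, an arm with a small parameter is rarely seen, but a mistake about it is also cheap. Now suppose that options have values $v_i\in(0,1]$ and that users rank them with parameters $\theta_i=v_i^\beta$. A larger *sharpness* $\beta$ makes every pairwise comparison more reliable. It also hides the weak arms without making them cheaper, since their reward is $\theta_i^{1/\beta}$.

**Research Question:** For which rewards is $\sqrt T$ top-$k$ regret attainable from top-$m$ feedback, and what is the minimax regret when it is not?

Table 1: Dependence of the minimax regret on $T$ for fixed $n,k,m$. Logarithmic factors, and a factor $B$ in the last row, are omitted.

| Reward | $m\ge 2k-n$ | $m<2k-n$ | Reference |
|---|---|---|---|
| $\theta$ | $\sqrt T$ | $\sqrt T$ | Migali et al. (2026) |
| $\theta^\alpha$, $\frac12\le\alpha\le1$ | $\sqrt T$ | $\sqrt T$ | Theorem 4 |
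| $\theta^\alpha$, $0<\alpha<\frac12$ | $T^{\frac{2-2\alpha}{3-2\alpha}}$ | $T^{1-\alpha}$ | Theorem 4 |
| $\ln\theta$, $\theta\ge e^{-B}$ | $\min\{T^{2/3},e^{B/2}\sqrt T\}$ | $\min\{T,e^{B/2}\sqrt T\}$ | Theorem 5 |

**Original Contribution.**

- In Section 3, we prove a lower bound for every nondecreasing reward (Theorem 1). A policy must either pay for leaving out arms known to be optimal, or confuse the arms that they hide.
- In Section 4, we introduce Top-$k$-ROR, an algorithm that leaves out such arms on purpose, and bound its regret in terms of the same quantities (Theorem 2).
- In Section 5, we show that $\sqrt T$ regret is governed by the Lipschitz constant of the reward as a function of $\sqrt\theta$ (Theorem 3). We then derive the rates of Table 1 with their dependence on $n,k,m$ (Theorems 4 and 5), and the price of not knowing the sharpness (Theorem 6).

Section 2 fixes the notation. Appendix A discusses related works, and Appendices B–E contain the proofs.

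## 2 Setting

Fix integers $1\le m<k<n$, and write $d:=n-k$ and $\ell:=1+\ln n$. Full-ranking feedback is the case $m=k-1$, because the first $k-1$ positions determine the last. A *reward* is a bounded nondecreasing function $f$ on an interval $I\subseteq(0,1]$ that contains $1$. An *instance* is a vector $\boldsymbol\theta\in I^n$ with $\max_i\theta_i=1$.

In round $t$, the learner plays a set $S_t\subseteq[n]$ of $k$ arms. Each $i\in S_t$ receives an independent exponential *clock* $Y_i$ of rate $\theta_i$. Sorting the arms by increasing clock gives a PL ranking (Yellott, 1977). The learner observes the first $m$ arms in order, and we call these arms *visible*.

**Learning Problem.** Let $S^*$ be a set of $k$ arms with the largest parameters. The worst-case top-$k$ regret of a randomized policy $\pi$ and the minimax regret are

$$\mathsf{Reg}_f(\pi,T):=\sup_{\boldsymbol\theta}\ \mathbb E\sum_{t=1}^T\frac1k\Big(\sum_{i\in S^*}f(\theta_i)-\sum_{i\in S_t}f(\theta_i)\Big),\qquad \mathsf{Reg}^*_f(T):=\inf_\pi\mathsf{Reg}_f(\pi,T).$$

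We allow ties among the parameters. For continuous $f$, excluding them does not change the supremum, since the expected regret is continuous in $\boldsymbol\theta$. Thus $f(\theta)=\theta$ gives the problem of Migali et al. (2026).

**Three Classes of Slots.** Imagine that the parameters are far apart, so that rankings are almost deterministic. When $S^*$ is played, its last $k-m$ arms are hidden. The learner can expose them by leaving out better arms, but it can leave out at most $d$. Hence the last $(k-m-d)^+$ optimal arms are hidden in every assortment. At most $d$ optimal arms can be missed in one round, so we define

$$s_1:=\min\{d,k\},\quad s_2:=\min\{d,k-m\},\quad s_3:=\min\{d,(k-m-d)^+\},\qquad X_r:=\frac{m\,s_r\,T}{k\,d}.$$

We have $s_3\ge1$ exactly when $m<2k-n$, and in this case we set $\varphi:=(2k-n)/k$. **If $s_3=0$, all terms with index $3$ are omitted.** Note that $X_1\ge X_2\ge X_3$, and that $X_1\ge1$ when $T\ge n/m$. For $y\in(0,1]$ and $a\ge0$, let

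$$K_1(y,a):=1+X_1,\qquad K_2(y,a):=1+a+X_2\,y,\qquad K_3(y,a):=1+(X_3+a/\varphi)\,y.$$

Informally, $K_r(y,a)$ counts the useful observations of an arm of parameter $y$ that competes for a slot of class $r$, when regret of order $ad/m$ is spent on leaving out good arms.

Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Top-k Regret Lower Bound

The lower bound is a dichotomy. Which alternative holds depends on the policy and not on the reward, so it can also be used to compare two rewards.

**Theorem 1 (Lower Bound to the Top-$k$ Regret).** *Let $T\ge1$, $r\in\{1,2,3\}$ with $s_r\ge1$, $y\in(0,1]$ and $a\ge0$. Set*

$$\delta:=\frac1{40\sqrt{\ell K_r(y,a)}},\qquad x:=(1-\delta)y.$$

*Every policy $\pi$ satisfies at least one of the following:*

*(i) $\mathsf{Reg}_f(\pi,T)\ge\frac dm\,a\,(f(1)-f(y))$ for every reward $f$ whose domain contains $x$;*

*(ii) $\mathsf{Reg}_f(\pi,T)\ge\frac d{100m}\,X_r\,(f(y)-f(x))$ for every reward $f$ whose domain contains $x$.*

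*Proof Sketch.* All but about $s_r/2$ of the optimal arms have parameter $1$. Each remaining arm has parameter $x$ or $y$ at random. The information on such an arm is of order $\delta^2$ times the number of rounds in which it is visible. We bound this number in terms of how often arms of parameter $1$ are left out. If they are left out often, (i) holds. Otherwise the two kinds of weak arms cannot be told apart, and (ii) holds. The full proof is in Appendix B. □

When the term $a$ dominates $K_2$, the cost in (i) is proportional to $(f(1)-f(y))/\delta^2$. This is a large one-round regret divided by a squared relative gap, which is the shape of the burn-in term that Migali et al. (2026) removed. For sufficiently concave rewards, a cost of this shape determines the minimax rate.

## 4 The Top-k-ROR Algorithm

Top-$k$-ROR (Random-Opponent Race) maintains a set $\mathcal A$ of *accepted* arms and a set $\mathcal U$ of *unknown* arms. All other arms are *rejected*.

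**Algorithm 1: Top-$k$-ROR.**

*Input:* horizon $T$ and budget $a\ge0$.

*Initialize* $N\leftarrow\lceil an/m\rceil$, $\eta\leftarrow3\sqrt{\ln(2nT^2)}$, $\mathcal A\leftarrow\emptyset$, $\mathcal U\leftarrow[n]$, and scores $W_i\leftarrow0$.

In each round $t\in[T]$, play $\mathcal A$ if $\mathcal U=\emptyset$. Otherwise let $\kappa\leftarrow k-|\mathcal A|$ and do the following.

1. **Play.**
   - If $t\le N$ (*probing round*), draw a uniform subset $V\subseteq\mathcal U$ of size $\min\{k,|\mathcal U|\}$. Complete it to $k$ arms with rejected arms and, if these run out, with accepted arms, using the smallest labels first. Play this set.
   - If $t>N$ (*regular round*), draw a uniform subset $V\subseteq\mathcal U$ of size $\kappa$ and play $\mathcal A\cup V$.
2. **Score.** Give each $i\in V$ an opponent drawn uniformly from $V\setminus\{i\}$. If $|V|=1$, the opponent is the accepted arm with the smallest label. Add $1$ to $W_i$ if $i$ is visible and ahead of its opponent.
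3. **Update.** Let $W_{(1)}\ge W_{(2)}\ge\cdots$ be the scores of the unknown arms. Simultaneously, accept every $i\in\mathcal U$ with $\sqrt{W_i}>\sqrt{W_{(\kappa+1)}}+2\eta$ and reject every $i\in\mathcal U$ with $\sqrt{W_i}<\sqrt{W_{(\kappa)}}-2\eta$.

**Algorithmic Rationale.** Regular rounds sample the unknown arms uniformly, as Top-$k$-UIF (Migali et al., 2026) does. The design differs from that algorithm in three ways.

1. *Probing.* The first $N$ rounds avoid the accepted arms, because these hide the arms that remain to be compared.
2. *Random opponents.* A pivot is informative only if its parameter is comparable to those of the doubtful arms, and their scale is unknown. Opponents drawn from $\mathcal U$ approach this scale as $\mathcal U$ shrinks.
3. *One score per arm.* Scores are never reset. They are compared on the square-root scale, so rounds in which the unknown arms stay hidden do not widen the confidence intervals.

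**Top-$k$ Regret Upper Bound.** The algorithm does not use $f$. One run therefore satisfies the following bound for all rewards at once.

**Theorem 2 (Upper Bound to the Top-$k$ Regret).** *Let $f$ be a reward on $I$ and $D:=f(1)-\inf_If$. Let $\psi\ge0$ satisfy $f(y)-f(x)\le\psi(y)(1-x/y)$ for all $x\le y$ in $I$. For every $T\ge1$ and $a\ge0$,*

$$\mathsf{Reg}_f(\text{Top-}k\text{-ROR},T)\le\frac dm\left((2a+3)D+C\ell\sqrt{\ln(nT)}\ \max_r\ \sup_{y\in I}\frac{X_r\,\psi(y)}{\sqrt{K_r(y,a)}}\right).$$

The proof is in Appendix C. For $f(\theta)=\theta$ and $a=0$, the bound is

$$\frac{3d}m+\tilde{\mathcal O}\left(\sqrt{\frac dm\min\Big\{1,\frac dk\Big\}T}\right).$$

This is the rate of Migali et al. (2026, Theorem 2). The logarithmic factor is slightly larger, while their additive term $\frac{knd}m\ln(nT)$ is reduced to $3d/m$.

## 5 Minimax Rates for Nonlinear Rewards

All results in this section follow from Theorems 1 and 2, and are proved in Appendix D. We first identify the rewards that allow $\sqrt T$ regret.

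**Theorem 3 (Square-Root Criterion).** *Let $f$ be a strictly increasing, continuously differentiable reward on $(0,1]$, and let $\Gamma_f:=\sup_y\sqrt y\,f'(y)\in(0,\infty]$. Then*

$$\mathsf{Reg}^*_f(T)\le C\ell\sqrt{\ln(nT)}\ \Gamma_f\,\frac dm\sqrt{X_1}\quad\text{for }T\ge\frac nm,\qquad\qquad\liminf_{T\to\infty}\frac{\mathsf{Reg}^*_f(T)}{\frac dm\sqrt{X_2}}\ge\frac{c\,\Gamma_f}{\sqrt\ell}.$$

Thus the minimax regret is $\tilde{\mathcal O}(\sqrt T)$ if $f$ is Lipschitz in $\sqrt\theta$, and it is $\omega(\sqrt T)$ otherwise.

**Power Rewards.** Let $f_\alpha(\theta):=\theta^\alpha$ on $(0,1]$, which corresponds to sharpness $1/\alpha$. Put $\rho_\alpha:=\sqrt{X_1}$ for $\alpha\ge1/2$. For $\alpha<1/2$, put $\gamma:=\frac{2-2\alpha}{3-2\alpha}$ and

$$\rho_\alpha:=\max\Big\{\sqrt{X_1},\ \ X_2^{\gamma},\ \ \min\big\{X_3^{1-\alpha},\,(\varphi^\alpha X_3)^{\frac1{1+\alpha}}\big\}\Big\}.$$

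**Theorem 4 (Power Rewards).** *For every $\alpha\in(0,1]$ and $T\ge n/m$,*

$$\frac{c\,\alpha}{\sqrt\ell}\cdot\frac dm\,\rho_\alpha\ \le\ \mathsf{Reg}^*_{f_\alpha}(T)\ \le\ C\ell\sqrt{\ln(nT)}\cdot\frac dm\,\rho_\alpha .$$

For fixed $\alpha<1/2$ and $n\ge2k$, this reads

$$\mathsf{Reg}^*_{f_\alpha}(T)=\tilde\Theta\left(\sqrt{\frac{nT}m}+\frac nm\Big(\frac{m(k-m)T}{kn}\Big)^{\gamma}\right).$$

The depth $m$ now matters in two ways that have no counterpart for linear rewards.

- For large $T$, passing from half of the ranking to all of it divides the regret by about $k^\gamma$. For linear rewards it gains only a constant factor.
- When $n<2k-1$, one position changes the exponent of $T$. It falls from $1-\alpha$ to $\gamma$ as $m$ reaches $2k-n$.

**Latent Utilities.** Let $f_{\log}(\theta):=\ln\theta$ on $[e^{-B},1]$, and put

$$\rho_{\log}:=\max\Big\{\sqrt{X_1},\ \ \min\big\{X_2^{2/3},\sqrt{e^BX_2}\big\},\ \ \min\big\{X_3,\sqrt{e^BX_3},(e^B\varphi X_3^2)^{1/3}\big\}\Big\}.$$

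**Theorem 5 (Latent Utilities).** *For every $B\ge2$ and $T\ge n/m$,*

$$\frac c{\sqrt\ell}\cdot\frac dm\,\rho_{\log}\ \le\ \mathsf{Reg}^*_{f_{\log}}(T)\ \le\ CB\ell\sqrt{\ln(nT)}\cdot\frac dm\,\rho_{\log}.$$

In particular, no policy has top-$k$ utility regret $\mathrm{poly}(n,B,\ln T)\sqrt T$, even with full rankings.

**Unknown Sharpness.** The budget that attains Theorem 4 depends on $\alpha$. When $m\ge2k-n$, this dependence is necessary.

**Theorem 6 (Price of Adaptation).** *Let $\alpha\in(0,1/2)$ and $1\le b\le X_2$. If a policy $\pi$ has $\mathsf{Reg}_{f_1}(\pi,T)\le\frac dm b$, then*

$$\mathsf{Reg}_{f_\alpha}(\pi,T)\ge\frac{c\,\alpha}{\sqrt\ell}\cdot\frac dm\,X_2^{1-\alpha}\,b^{\alpha-1/2}.$$

*If $m\ge2k-n$ and $\sqrt{X_1}\le b\le X_2^\gamma$, then Top-$k$-ROR with $a=b$ attains both regret levels up to logarithmic factors, for fixed $\alpha$.*

Every policy with $\tilde{\mathcal O}(\sqrt T)$ regret for the linear reward, including Top-$k$-UIF, therefore has regret $\tilde\Omega(T^{3/4-\alpha/2})$ for $f_\alpha$. This exponent exceeds $\gamma$ for every $\alpha<1/2$.

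## 6 Conclusions

The $\sqrt T$ rate of CMABs-R extends to rewards that are Lipschitz in the square root of the PL parameter. For more concave powers, the rate is determined by whether strong arms can be left out to expose weak ones, and by the cost of doing so. Our bounds differ by a factor of order $\ell^{3/2}\sqrt{\ln(nT)}$, and by a further factor $1/\alpha$ in Theorem 4 or $B$ in Theorem 5. We have not closed these gaps.

## A Related Works

**Online Learning from Ranking Feedback.** The closest works are Saha and Gopalan (2019) and Migali et al. (2026), which both use the reward $f(\theta)=\theta$. The latter already points out that comparisons between weak arms are scarce under top-$m$ feedback. We borrow from it the uniform sampling of unknown arms, the exponential supermartingale for counts, and Part 2 of Lemma 14. Cesa-Bianchi and Papini (2026) study adversarial rewards that equal the choice weights. Liu et al. (2026) prove linear regret for low-temperature rankings of adversarially changing utilities, whereas our parameters are fixed.

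**Dependence on the Utility Range.** Lee et al. (2025) remove the factor $e^B$ from the leading term when the goal is to learn one best action from PL rankings. Theorem 5 shows that an exponential factor must remain in the coefficient of $\sqrt T$ for top-$k$ regret with $k\ge2$.

**Costly Information.** Regret of order $T^{2/3}$ is typical when only suboptimal actions are informative. Examples are finite partial monitoring (Bartók et al., 2014) and Borda regret (Wu et al., 2023). Lattimore (2022) constructs infinite partial monitoring games with any exponent in $[1/2,1]$. Theorem 4 finds every exponent in $[1/2,1)$ within CMABs-R.

**Techniques.** Elimination by confidence bounds goes back at least to Even-Dar et al. (2006). Scoring against random opponents appears in Yue and Joachims (2011) and, with acceptances and rejections, in Heckel et al. (2019). Our lower bound uses the standard combination of the chain rule and Pinsker's inequality (Lattimore and Szepesvári, 2020, Chapters 14–15).

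## B Analysis for the Top-k Regret Lower Bound

Fix $r,y,a,\delta,x$ as in Theorem 1 and let $s:=\lceil s_r/2\rceil$. Then $1\le s\le\min\{d,k-1\}$. For $r\in\{2,3\}$, we also have $s\le\min\{k/2,k-m\}$.

The first $k-s$ arms are *heavy* and have parameter $1$. The other $s+d$ arms are *light*. Independently, each light arm has parameter $y$ with probability $p:=s/(s+d)\le1/2$, and parameter $x$ otherwise.

**Lemma 7 (Visible Light Arms).** *Fix the parameters and an assortment that leaves out $J$ heavy arms. The number $O$ of visible light arms satisfies*

$$\mathbb E\,O\le\begin{cases}2\frac mk s_1&\text{if }r=1,\\[2pt] 8\ell\frac mk(sy+J)&\text{if }r=2,\\[2pt] 8\ell\frac mk(s+J/\varphi)\,y&\text{if }r=3.\end{cases}$$

*Proof.* The assortment has $s+J$ light arms and $h:=k-s-J$ heavy arms, and $J\le s_1$. By Lemma 14.1, no light arm is more likely to be visible than a heavy one. Hence $\mathbb E\,O\le\frac mk(s+J)$, which settles $r=1$.

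If $h\ge1$, let $Z$ be the $\min\{m,h\}$-th smallest heavy clock. Its mean is the sum of the $\min\{m,h\}$ smallest terms of $1,\frac12,\dots,\frac1h$, so $\mathbb EZ\le\ell m/h$. A light clock is below $Z$ with probability at most $y\,\mathbb EZ$. At most $(m-h)^+$ visible arms have a clock above $Z$. Therefore

$$\mathbb E\,O\le(m-h)^++(s+J)\,y\,\ell m/h.\tag{1}$$

Let $r=2$. If $J\ge k/4$, then $O\le m\le4\frac mkJ$. Otherwise $h\ge k/4$. In this case $(m-h)^+\le J$, and this term vanishes unless $m>k/4$, so it is at most $4\frac mkJ$. The claim follows from (1).

Let $r=3$. Since $J\le d$ and $s\le\lceil(k-m-d)/2\rceil$,

$$h\ge m+\lfloor(k-m-d)/2\rfloor\ge\max\{m,\varphi k/2\}.$$

So the first term of (1) vanishes. If $J<k/4$, then $h\ge k/4$ and the second term is at most $4\ell\frac mk(s+J)y$. Otherwise $s+J\le3J$, and it is at most $6\ell\frac mkJy/\varphi$. □

**Proof of Theorem 1.** Expectations now include the random parameters. Let $G$ be the set of light arms of parameter $y$. Let $J_t$ be the number of heavy arms missing from $S_t$, and let $L_t$ consist of the $s$ light arms of $S_t$ with the smallest labels. Write $\Delta:=f(y)-f(x)$.

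The total reward of $S^*$ is $(k-s)f(1)+sf(x)+\min\{s,|G|\}\Delta$. That of $S_t$ is at most $(k-s-J_t)f(1)+J_tf(y)+sf(x)+|L_t\cap G|\Delta$. So $k$ times the regret of round $t$ is at least

$$J_t\,(f(1)-f(y))+\Delta\,\big(\min\{s,|G|\}-|L_t\cap G|\big).\tag{2}$$

Both terms are nonnegative. If $\mathbb E\sum_tJ_t\ge akd/m$, the first term gives (i). Assume the opposite.

Let $N_i$ be the number of rounds in which arm $i$ is visible. By Lemma 7,

$$\sum_{i\text{ light}}\mathbb EN_i\le8\ell d\,K_r(y,a).$$

For a light arm $i$, let $\mathrm{KL}_i$ be the Kullback–Leibler divergence of the law of the history given $\theta_i=x$ with respect to its law given $\theta_i=y$. The other parameters have the same distribution in both cases. Joint convexity, the chain rule and Lemma 14.3 give

$$\mathrm{KL}_i\le2\delta^2\,\mathbb E[N_i\mid\theta_i=x]\le4\delta^2\,\mathbb EN_i.$$

Thus $\sum_i\mathrm{KL}_i\le32\ell\delta^2dK_r(y,a)=d/50$.

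By Pinsker's inequality, $\mathbb P(i\in L_t\mid\theta_i=y)\le\mathbb P(i\in L_t)+\sqrt{\mathrm{KL}_i/2}$. Summing over the light arms and using Cauchy–Schwarz,

$$\mathbb E|L_t\cap G|\le p\Big(s+\sqrt{(s+d)d/100}\Big)\le0.6\,s.$$

On the other hand, $|G|$ is binomial with mean $s$. For $s\ge2$,

$$\mathbb E\min\{s,|G|\}=s-\tfrac12\mathbb E\big||G|-s\big|\ge s-\tfrac12\sqrt s\ge0.63\,s.$$

For $s=1$, this expectation is at least $1-1/e\ge0.63$. By (2), the expected regret is at least $0.03\,sT\Delta/k\ge\frac d{100m}X_r\Delta$, which is (ii). □

## C Analysis for the Top-k Regret Upper Bound

A subscript $t$ denotes the value of a variable at the start of round $t$. Let $w_{i,t}$ be the probability, given the past, that arm $i$ scores in round $t$. Let $\tilde W_{i,t}:=\sum_{u<t}w_{i,u}$. For a nonempty $E\subseteq\mathcal U_t$, let $\bar w_t(E)$ be the average of $w_{i,t}$ over $E$.

The algorithm is well defined on every history. Step 3 accepts only arms among the $\kappa$ highest scores, and rejects only arms among the others. It accepts all of the former exactly when it rejects all of the latter. So either $\mathcal U_t=\emptyset$ and $|\mathcal A_t|=k$, or $1\le\kappa_t<|\mathcal U_t|$. Step 3 also ensures

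$$\big|\sqrt{W_{i,t}}-\sqrt{W_{j,t}}\big|\le4\eta\qquad\text{for all }i,j\in\mathcal U_t.\tag{3}$$

### C.1 Concentrations

**Lemma 8 (Concentration of the Scores).** *Let $\mathcal G$ be the event that $|\sqrt{W_{i,t}}-\tilde W_{i,t}^{1/2}|\le\eta$ for all $i\in[n]$ and $t\le T+1$. Then $\mathbb P(\mathcal G)\ge1-1/T$.*

*Proof.* Let $\Lambda:=\ln(2nT^2)$ and drop the indices. For $|\xi|\le1$ we have $e^\xi-1\le\xi+\xi^2$, so $\exp(\xi(W-\tilde W)-\xi^2\tilde W)$ is a nonnegative supermartingale. Apply Ville's maximal inequality to every arm and every $\xi=\pm j^{-1/2}$ with $j\in[T]$. With probability at least $1-1/T$, for all arms, times and $j$,

$$|W-\tilde W|\le\tilde W/\sqrt j+\Lambda\sqrt j.$$

Taking $j=\max\{1,\lceil\tilde W/\Lambda\rceil\}$ gives $|W-\tilde W|\le2(\Lambda\tilde W)^{1/2}+2\Lambda$. Writing $z:=|W^{1/2}-\tilde W^{1/2}|$, we also have $|W-\tilde W|\ge z\max\{z,\tilde W^{1/2}\}$. These two inequalities force $z\le3\sqrt\Lambda=\eta$. □

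### C.2 Scoring Probabilities

In this subsection we fix a round with $\mathcal U\ne\emptyset$, condition on the past, and drop $t$. The played set is $S=F\cup V$. Here $F$ is fixed and disjoint from $\mathcal U$, and $V$ is a uniform subset of $\mathcal U$ of a fixed size $v$.

The first lemma turns a relative gap between parameters into a relative gap between scoring probabilities, whatever the scale of the parameters.

**Lemma 9 (Separation).** *Let $i\in\mathcal U$ and $y:=\theta_i$.*

1. *If $j\in\mathcal U$ and $\theta_j\le y$, then $w_j\le w_i$.*
2. *Let $x\le y$. Suppose that $E:=\{j\in\mathcal U:\theta_j\le x\}$ is nonempty and that all accepted arms have parameter at least $x$. Then $w_i-\bar w(E)\ge\frac16(1-x/y)\,w_i$.*

*Proof.* For $j\in\mathcal U$ with $\theta_j\le y$, let $w_j^+$ be the scoring probability of $j$ when $\theta_j$ is raised to $y$ and nothing else changes. The sampling of $V$ and of the opponents is symmetric on $\mathcal U$. So $w_i$ equals the scoring probability of $j$ when $\theta_i$ and $\theta_j$ are exchanged. The monotonicity in Lemma 14.2 gives $w_j\le w_j^+\le w_i$, which proves Part 1.

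For Part 2, write $\sum_{j\in E}w_j^+$ as a sum over the sets $V$ and the pairs $(j,o)$, where $j\in V\cap E$ and $o$ is its opponent. Let $Z:=Z(S\setminus\{j,o\})$, in the notation of Appendix E. Apart from the probability of drawing $V$ and $o$, the term of $(j,o)$ is

$$P(y,\theta_o),\qquad\text{where}\quad P(\vartheta,\vartheta'):=\frac{\vartheta}{\vartheta+\vartheta'}\,\mathbb E\big[1-e^{-(\vartheta+\vartheta')Z}\big].$$

The matching term of $\sum_{j\in E}w_j$ is $P(\theta_j,\theta_o)\le P(y,\theta_o)$. Call the pair *uphill* if $\theta_o\ge\theta_j$. For an uphill pair,

$$\frac{P(\theta_j,\theta_o)}{P(y,\theta_o)}\le\frac{\theta_j(y+\theta_o)}{y(\theta_j+\theta_o)}\le\frac{y+\theta_j}{2y}\le1-\frac12\Big(1-\frac xy\Big).$$

If $(j,o)$ is not uphill, then $\theta_o<x$, so $o\in V\cap E$. The reversed pair $(o,j)$ is then uphill, is equally likely, and has the same $Z$. Moreover,

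$$P(y,\theta_o)\le\mathbb E[1-e^{-yZ}]\le2P(y,\theta_j).$$

Hence uphill pairs carry at least a third of $\sum_{j\in E}w_j^+$. It follows that $\sum_{j\in E}w_j\le\big(1-\frac16(1-x/y)\big)|E|\,w_i$. □

The second lemma shows that the best unknown arms score often enough.

**Lemma 10 (Scoring Rate).** *Let $q:=v/|\mathcal U|$, and let $h$ be the number of accepted arms played. Let $y\in(0,1]$ be such that $H:=\{i\in\mathcal U:\theta_i\ge y\}$ is nonempty and all rejected arms have parameter at most $y$. Then $\bar w(H)\ge\frac{qmy}{4k}$. If $v\ge2$, then also*

$$\bar w(H)\ge\frac q2\max\Big\{\frac{m-h}{k-h},\ \frac{my}{h+ky}\Big\}.\tag{4}$$

*Proof.* The first claim follows from Lemma 14.2. For (4), fix a set $V$ that meets $H$. Let $\nu_i$ be the probability that $i$ is visible, and let $\bar\nu$ be its average over $V\cap H$.

By Lemma 14.1, every played arm $j\notin\mathcal A\cup H$ has $\nu_j\le\bar\nu$, and every played arm $j\in\mathcal A$ has $\nu_j\le\min\{1,\bar\nu/y\}$. Exactly $m$ arms are visible, so

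$$m\le h\min\{1,\bar\nu/y\}+(k-h)\bar\nu.$$

Thus $\bar\nu$ is at least the maximum in (4).

Now apply Lemma 14.2 to an arm $i\in V\cap H$ with opponent $o\in V$. If $o\notin H$, then $i$ scores with probability at least $\nu_i/2$. If $o\in H$, the scoring probabilities of the equally likely pairs $(i,o)$ and $(o,i)$ add up to $e_{io}\ge(\nu_i+\nu_o)/2$. So the expected total score of $V\cap H$ is at least $\frac12|V\cap H|\bar\nu$. Averaging over $V$, with $\mathbb E|V\cap H|=q|H|$, proves (4). □

### C.3 Correctness

**Lemma 11.** *On $\mathcal G$, we have $\mathcal A_t\subseteq S^*\subseteq\mathcal A_t\cup\mathcal U_t$ for all $t$.*

*Proof.* We use induction on $t$. By the induction hypothesis, $\mathcal U_t$ contains exactly $\kappa_t$ optimal arms. In Step 3, if two unknown arms satisfy $\sqrt{W_i}>\sqrt{W_j}+2\eta$, then $\tilde W_i>\tilde W_j$. Both arms were unknown in all rounds so far, so Lemma 9.1 gives $\theta_i>\theta_j$.

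A newly accepted arm is therefore strictly better than $|\mathcal U_t|-\kappa_t$ unknown arms, so it is optimal. A newly rejected arm is strictly worse than $\kappa_t$ unknown arms, so it is suboptimal. □

### C.4 The Spread of the Unknown Arms

Assume $\mathcal G$ and fix a round $t$ with $\mathcal U_t\neq\emptyset$. Let $y$ and $x$ be the largest and the smallest parameter in $\mathcal U_t$. This set contains an optimal arm and a suboptimal arm. By Lemma 11, all accepted arms thus have parameter at least $x$, and all rejected arms have parameter at most $y$. For $u<t$, define

$$H_u:=\{j\in\mathcal U_u:\theta_j\ge y\},\qquad E_u:=\{j\in\mathcal U_u:\theta_j\le x\},\qquad M_t:=\sum_{u<t}\bar w_u(H_u).$$

These sets are nonempty, and Lemmas 9 and 10 apply to them in every round $u<t$.

**Lemma 12 (Unknown Arms Are Close).** *We have $(1-x/y)\sqrt{1+M_t}\le350\,\ell\eta$.*

*Proof.* We may assume $M_t>\eta^2$, since otherwise the claim is immediate. Let $i\in\mathcal U_t$ have parameter $y$. By Lemma 9.1, $\tilde W_{i,t}\le M_t$.

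For any arm $j$, let $\tau_j$ be the last round $u<t$ with $j\in\mathcal U_u$. By (3) and $\mathcal G$, the square roots of $\tilde W_{j,\tau_j}$ and $\tilde W_{i,\tau_j}$ differ by at most $6\eta$. By Lemma 9.1, the differences $w_{j,u}-w_{i,u}$ for $u\le\tau_j$ all have the same sign. Counting round $\tau_j$ separately, we get

$$\sum_{u\le\tau_j}|w_{j,u}-w_{i,u}|\le12\eta\sqrt{M_t}+36\eta^2+1\le49\eta\sqrt{M_t}=:\zeta.$$

The sets $E_u$ shrink with $u$. If the arms of $E_1$ are listed by decreasing $\tau_j$, the $p$-th of them has $|E_{\tau_j}|\ge p$. Therefore

$$\sum_{u<t}|\bar w_u(E_u)-w_{i,u}|\le\sum_{j\in E_1}\frac\zeta{|E_{\tau_j}|}\le\ell\zeta.$$

With Lemma 9.2, this gives $(1-x/y)\tilde W_{i,t}\le6\ell\zeta$. The same argument for the sets $H_u$ gives $M_t\le\tilde W_{i,t}+\ell\zeta$. Hence $(1-x/y)M_t\le7\ell\zeta$, that is, $(1-x/y)\sqrt{M_t}\le343\,\ell\eta$. The claim follows from $\sqrt{1+M_t}\le1+\sqrt{M_t}$. □

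**Lemma 13 (Accumulated Scores).** *Suppose that $t>N$. Let $s:=\min\{\kappa_t,d\}$ and $\lambda:=(t-1-N)/T$. There is an $r\in\{1,2,3\}$ such that*

$$s\le2s_r\qquad\text{and}\qquad1+M_t\ge\frac{\lambda s}{16s_r}\,K_r(y,a).$$

*Proof.* Write $\kappa:=\kappa_t$ and $g:=k-m$. Every round $u<t$ has $\kappa_u\ge\kappa$, and exactly $\kappa_u+d$ arms that are not accepted.

A regular round has $h=k-\kappa_u$ and $q\ge\kappa_u/(\kappa_u+d)\ge s/(2d)$. By Lemma 10, the $\lambda T$ regular rounds before $t$ contribute to $M_t$ at least

$$\lambda T\,\frac{smy}{8kd}=\frac{\lambda s}{8s_r}X_r\,y\qquad\text{for each }r\text{ with }s_r\ge1.\tag{5}$$

A probing round has $v\ge2$, $q\ge k/n$ and $h=(k-d-\kappa_u)^+$. There are at least $an/m$ such rounds. Hence, if the maximum in (4) is at least $\sigma m/k$ in each of them, they contribute at least $a\sigma/2$.

*Case 1: $\kappa\ge2g$.* In regular rounds, $v\ge2$ and $\frac{m-h}{k-h}=1-g/\kappa_u\ge\frac12$. By (4), these rounds contribute at least $\lambda Ts/(8d)\ge\frac{\lambda s}{8s_1}X_1$. Since $s\le s_1$, we can take $r=1$.

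*Case 2: $2(g-d)\le\kappa<2g$.* Here $s\le2s_2$. We claim that $\sigma=s/(8s_2)$, which is at most $1/4$, is admissible. If $h=0$, then $\frac{m-h}{k-h}=\frac mk$. If $h>0$, then

$$\frac{m-h}{k-h}=1-\frac g{d+\kappa_u}\ge1-\frac g{d+\kappa}.$$

For $d\ge2g$, the last quantity is at least $1/2$. For $d<2g$, we have $d\le2s_2$, and it is at least $\frac\kappa{2(d+\kappa)}\ge\frac s{4d}\ge\frac s{8s_2}$. This proves the claim. The probing rounds thus contribute at least $as/(16s_2)$, and by (5) we can take $r=2$.

*Case 3: $\kappa<2(g-d)$.* Here $s_3\ge1$ and $s\le2s_3\le2s_2$. In probing rounds $h\le\varphi k$, so $\sigma=y/(\varphi+y)$ is admissible. These rounds contribute at least $\frac a4\min\{1,y/\varphi\}$. By (5), we can take $r=2$ if $y\ge\varphi$, and $r=3$ otherwise.

In all cases $\lambda s/(16s_r)\le1$, which accounts for the constant term of $K_r$. □

### C.5 Regret over the Entire Horizon

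**Proof of Theorem 2.** Any round has regret at most $Ds_1/k$, and $s_1/k\le\min\{2d/n,d/m\}$. The first $N+1$ rounds and the failure of $\mathcal G$ together contribute at most

$$(N+2)Ds_1/k\le\frac dm(2a+3)D.$$

Now assume $\mathcal G$, and let $t\ge N+2$. If $\mathcal U_t=\emptyset$, the round has no regret. Otherwise, by Lemma 11, $S_t$ is obtained from $S^*$ by exchanging at most $s=\min\{\kappa_t,d\}$ unknown arms for other unknown arms. Let $\Psi$ denote the maximum over $r$ and $y$ in the theorem. By Lemmas 12 and 13, the regret of the round is at most

$$\frac sk\,\psi(y)\Big(1-\frac xy\Big)\le1400\,\ell\eta\,\frac{\sqrt{s\,s_r}}k\,\frac{\psi(y)}{\sqrt{\lambda K_r(y,a)}}\le2000\,\ell\eta\,\frac d{mT}\,\frac{\Psi}{\sqrt\lambda}.$$

The last step uses $s\le2s_r$ and $s_r/k=dX_r/(mT)$. Finally, the sum of $\lambda^{-1/2}$ over these rounds is at most $\sum_{j=1}^T\sqrt{T/j}\le2T$, and $\eta\le3\sqrt{2\ln(nT)}$. □

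## D Analysis for the Minimax Rates

**Proof of Theorem 3.** If $\Gamma_f<\infty$, then $f(y)-f(x)\le2\Gamma_f(\sqrt y-\sqrt x)$. So $D\le2\Gamma_f$, and we can take $\psi(y)=2\Gamma_f\sqrt y$. For all $r$, $y$ and $a$,

$$X_r\sqrt y\big/\sqrt{K_r(y,a)}\le\sqrt{X_r}\le\sqrt{X_1}.\tag{6}$$

Theorem 2 with $a=0$ gives the upper bound.

For the lower bound, fix $y<1$ and apply Theorem 1 with $r=2$ and $a=X_2^{3/4}$. As $T\to\infty$, the bound in (i) has order $T^{3/4}$. Since $K_2(y,a)\sim X_2y$, the bound in (ii) is asymptotic to $\frac dm\sqrt{X_2}\,\sqrt yf'(y)/(4000\sqrt\ell)$. Take the supremum over $y$. □

**Proof of Theorem 4.** For $\alpha\in(0,1]$ and $x\le y$,

$$\alpha\,y^\alpha(1-x/y)\le y^\alpha-x^\alpha\le y^\alpha(1-x/y).\tag{7}$$

*Upper bound.* Apply Theorem 2 with $D=1$, $\psi(y)=y^\alpha$ and $a=\rho_\alpha\ge1$. For $\alpha\ge1/2$, (6) suffices. For $\alpha<1/2$, the inequality $p+qy\ge p^{1-2\alpha}(qy)^{2\alpha}$ for $p,q>0$ gives

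$$\max_r\sup_y\frac{X_ry^\alpha}{\sqrt{K_r(y,a)}}\le\max\Big\{\sqrt{X_1},\ X_2^{1-\alpha}a^{\alpha-1/2},\ X_3(X_3+a/\varphi)^{-\alpha}\Big\}.\tag{8}$$

The second entry is at most $a$, because $a\ge X_2^\gamma$. The third is at most $\min\{X_3^{1-\alpha},\varphi^\alpha X_3a^{-\alpha}\}$. This is at most $a$, because either $a\ge X_3^{1-\alpha}$ or $a^{1+\alpha}\ge\varphi^\alpha X_3$.

*Lower bound.* For $y\le1/2$, (7) gives $1-y^\alpha\ge\alpha/2$. Theorem 1 and (7) then yield

$$\mathsf{Reg}^*_{f_\alpha}(T)\ge\frac{c\,\alpha}{\sqrt\ell}\cdot\frac dm\min\Big\{a,\ \frac{X_ry^\alpha}{\sqrt{K_r(y,a)}}\Big\}.$$

Take $a=\rho_\alpha\ge1$, and let $r$ be the index of an entry that attains $\rho_\alpha$. In each case we choose $y\le1/2$ so that the minimum is at least $a/4$.

- If $r=1$, take $y=1/2$. Then $K_1\le2X_1$.
- If $r=2$, take $y=a/(2X_2)$. Then $K_2\le3a$, and $X_2^{1-\alpha}a^{\alpha-1/2}=a$.
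- If $r=3$, take $y=\frac12(a/X_3)^{1/\alpha}$. From $1\le a\le X_3^{1-\alpha}$ we get $y\le1/(2X_3)\le1/2$. From $a^{1+\alpha}\le\varphi^\alpha X_3$ we get $y\le\varphi/(2a)$. So $K_3\le2$, while $X_3y^\alpha\ge a/2$. □

**Proof of Theorem 5.** Let $\varepsilon:=e^{-B}$ and $a:=\rho_{\log}\ge1$.

*Upper bound.* Since $z/(1-e^{-z})\le1+z$ for $z>0$, Theorem 2 applies with $D=B$ and $\psi=1+B$. For $y\ge\varepsilon$, the ratio $X_r/\sqrt{K_r(y,a)}$ is at most

$$\sqrt{X_1},\qquad\min\Big\{\frac{X_2}{\sqrt a},\sqrt{\frac{X_2}\varepsilon}\Big\},\qquad\min\Big\{X_3,\sqrt{\frac{X_3}\varepsilon},X_3\sqrt{\frac\varphi{a\varepsilon}}\Big\}$$

for $r=1,2,3$ respectively. Each of these is at most $a$, by the definition of $\rho_{\log}$.

*Lower bound.* Let $r$ be the index of an entry that attains $\rho_{\log}$, and take $y=2\varepsilon\le1/2$ in Theorem 1. Then $x\ge\varepsilon$, $f(1)-f(y)\ge\ln2$ and $f(y)-f(x)\ge\delta$. Since $a$ is at most every term of the minimum that defines this entry, and $a\ge1$, each summand of $K_r(\varepsilon,a)$ is at most $X_r^2/a^2$. Hence $K_r(y,a)\le5X_r^2/a^2$. Both alternatives then give regret at least $\frac c{\sqrt\ell}\frac dma$. □

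**Proof of Theorem 6.** Apply Theorem 1 with $r=2$, $a=3b$ and $y=b/(2X_2)\le1/2$. Alternative (i) would give $\mathsf{Reg}_{f_1}(\pi,T)\ge\frac32\frac dmb$, contrary to the assumption. So (ii) holds, in particular for $f_\alpha$. The lower bound follows from $K_2(y,a)\le5b$ and (7).

For the last claim, apply Theorem 2 with $a=b$. For $f_1$, use (6). For $f_\alpha$, use (8) without its third entry, together with $\sqrt{X_1}\le b\le X_2^{1-\alpha}b^{\alpha-1/2}$. The last inequality is equivalent to $b\le X_2^\gamma$. □

## E Auxiliary Results

For a set $Q$ of arms, let $Z(Q)$ be the $m$-th smallest of their clocks, with $Z(Q):=\infty$ if $|Q|<m$.

**Lemma 14 (Exponential Clocks).** *Fix an assortment $S$, and let $\nu_i$ be the probability that $i\in S$ is visible.*

1. *If $\theta_j\le\theta_i$, then $\nu_j\le\nu_i$ and $\nu_i/\theta_i\le\nu_j/\theta_j$.*
2. *For distinct $i,o\in S$, the probability that at least one of them is visible is $e_{io}:=\mathbb E\big[1-e^{-(\theta_i+\theta_o)Z(S\setminus\{i,o\})}\big]$. The probability that $i$ is visible and ahead of $o$ is $\frac{\theta_i}{\theta_i+\theta_o}e_{io}$. The latter is at least $\frac{m\theta_i}{4k}$, nondecreasing in $\theta_i$, and nonincreasing in all other parameters.*
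3. *Let $\theta_i=x=(1-\delta)y$ with $0\le\delta\le1/2$. The Kullback–Leibler divergence of the law of the feedback with respect to its law when $\theta_i$ is changed to $y$ is at most $2\delta^2\nu_i$.*

*Proof.* *Part 1.* We have $\nu_i=\mathbb E[1-e^{-\theta_iZ(S\setminus\{i\})}]$, and $Z(S\setminus\{i\})$ stochastically dominates $Z(S\setminus\{j\})$. This gives $\nu_j\le\nu_i$. Next,

$$\frac{\nu_i}{\theta_i}=\int_0^\infty\mathbb P\big(Y_i>z\text{ and fewer than }m\text{ clocks are below }z\big)\,dz.$$

The integrand for $i$ minus the integrand for $j$ equals $e^{-\theta_iz}-e^{-\theta_jz}\le0$, multiplied by the probability that fewer than $m-1$ clocks of $S\setminus\{i,j\}$ are below $z$.

*Part 2.* Let $Z:=Z(S\setminus\{i,o\})$. The two events are $\{\min\{Y_i,Y_o\}<Z\}$ and $\{Y_i<\min\{Y_o,Z\}\}$. The form of the second event gives the monotonicity. The formulas hold because $\min\{Y_i,Y_o\}$ is exponential of rate $\theta_i+\theta_o$ and is independent of which clock attains it.

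While neither arm has been ranked, the next position goes to one of them with probability at least $(\theta_i+\theta_o)/k$. So $e_{io}\ge1-e^{-m(\theta_i+\theta_o)/k}\ge\frac{m(\theta_i+\theta_o)}{4k}$, using $1-e^{-u}\ge u/4$ on $[0,2]$.

*Part 3.* Let $Z:=Z(S\setminus\{i\})$. The feedback is a function of the other clocks and of $\min\{Y_i,Z\}$. The log-likelihood ratio of these data is

$$\mathbb I[Y_i<Z]\ln(x/y)+(y-x)\min\{Y_i,Z\}.$$

Since $x\,\mathbb E\min\{Y_i,Z\}=\mathbb P(Y_i<Z)=\nu_i$, its mean is $\nu_i(u-\ln(1+u))$, where $u:=y/x-1\le2\delta$. This is at most $\nu_iu^2/2\le2\delta^2\nu_i$. The data-processing inequality concludes the proof. □
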